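\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\dg}{dg}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\title{The Price of Model-Free Emergency Control:\\ Near-Optimal Ripples for Dissipative Flow Networks}
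\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ripple-type control restores lower limits on pressures or voltages without a system model, but it comes with no bound on the reserves that it spends. We determine, up to logarithmic factors and for every topology and reserve profile, how much a model-free controller must spend. The setting is a steady-state flow network with unknown nondecreasing edge laws, and effort is the sum of the agents' peak injections. A family of covering programs defines a constant $\Gamma$ of the network. No deterministic controller, even a centralized one reading all potentials, can guarantee less than $\Gamma$ times the effort of the optimal dispatch. A scheme using one bit from each of $M$ sensors guarantees $O(\Gamma\log^2M)$ times that effort, plus an arbitrarily small additive term. If a leak is possible at every node, a saturation-driven ripple between physical neighbors approaches the ratio $(2H_M-1)\Gamma$, where $H_M$ is the harmonic number. It is then optimal for a single violation. A factor $H_M$ is unavoidable in general. Both upper bounds extend to the decoupled reactive power model with inductive loads, at the cost of a voltage sensitivity factor.
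\end{abstract}

\section{Introduction}

Water, gas, and power networks must keep the pressure or voltage of their customers above prescribed floors. After a pipe bursts or a line trips, these floors are restored by curtailing demand or by releasing reserves. Both actions are costly. An optimal dispatch would use as little of them as possible, but it requires a model of the damaged network, which is seldom available in time. For nonlinear flow laws, the dispatch problem is also nonconvex~\cite{Misra}.

Purely local rules can fail once actuators saturate~\cite{NeedComm}. Feedback optimization coordinates agents through sensitivities that are either given~\cite{Pursuit,QuLi} or estimated online~\cite{DG}, and online learning has been used to regulate voltages on an unknown linearized feeder~\cite{Yeh}. Singh, Cavraro, Bernstein, and Kekatos~\cite{Ripple} dispensed with the model altogether. In their \emph{ripple-type control}, an agent that runs out of reserve calls its peers over a hotline graph. They proved that for monotone systems and suitable gains, every equilibrium is safe; see also~\cite{MED}.

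Under monotonicity, however, spending every reserve at once is safe as well. The reason to use a ripple is to spend less, and to our knowledge no bound on its effort is known. Connectivity of the hotline does not give one: if the only route to a useful agent passes through a useless one, the latter is exhausted first, however large its reserve. The choice of the hotline and of the gains was left open in~\cite{Ripple}.

This paper addresses that design question by comparison with \emph{all} model-free controllers. We consider steady-state networks with unknown nondecreasing edge laws, fixed source potentials, and lower limits only, and we charge each agent for its peak injection. For every graph and reserve profile, the best ratio to the optimal dispatch lies between an explicit constant $\Gamma$ and $O(\Gamma\log^2M)$, where $M$ is the number of sensors. When leaks cannot be ruled out at any node, a simple design is within a factor $2H_M-1$ of the best controller, with $H_M:=\sum_{i=1}^M1/i$. Its hotline is the physical graph, and a saturated agent passes its \emph{entire} unmet request to \emph{every} neighbor. Requests from different violations add up, while copies of the same request do not. No convexity, smoothness, or slope bound is required of the edge laws.

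The closest mathematical precedent is expanding search. Angelopoulos and Lidbetter~\cite{AL} proved that growing a ball is the optimal deterministic way to find one hidden point in a network, that its ratio is the supremum of volume over radius, and that randomization gains at most a factor of two. We show that one violation in a network with leaks leads to a node-weighted form of their problem. General topologies and simultaneous violations require further arguments, since one remedy may serve many sensors and the controller is not told which ones. This also separates the problem from online covering~\cite{BN}, where violated constraints are revealed. Our comparison lemma uses the cut reasoning behind the monotonicity of dissipative networks~\cite{Vuffray}. We also borrow the counting of moat crossings from~\cite{GW}, harmonic charging from~\cite{IW}, nested random sets from~\cite{ANR}, and greedy minimax allocation from~\cite{IK}.

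\section{System Modeling}

Let $\G=(\{0\}\cup\N,\mathcal{E})$ be a connected undirected graph, possibly with parallel edges. Node $0$ collects all points held at a fixed potential. Each of the $N$ nodes in $\N$ hosts an agent that can increase its injection by $u_n\in[0,\bar u_n]$. The reserve $\bar u_n$ may be zero or infinite. A vector $\bu$ within these limits is \emph{admissible}.\footnote{\emph{Notation}: Vectors and matrices are in boldface. Inequalities, minima, products, and quotients of vectors are taken entry by entry. We write $u(K):=\sum_{n\in K}u_n$ and $(a)_+:=\max\{a,0\}$. Matrix $\dg(\bx)$ is diagonal with diagonal $\bx$, and $\succ0$ means positive definite.} A node is \emph{saturated} if $u_n=\bar u_n$, and a set is saturated if all its nodes are. The nodes of $\Y\subseteq\N$, with $|\Y|=M$, carry sensors.

An \emph{event} specifies the edges in service, which form a connected spanning subgraph of $\G$. It also specifies their physical laws, the uncontrolled injections, and floors $\underline y_n$ for $n\in\Y$. It thereby determines the steady-state potentials $\by=\mathrm{F}(\bu)$. Our upper bounds use only the following property.

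\begin{assumption}\label{as:1}
There is $\kappa\ge1$ such that for all admissible $\bu,\bu'$, with potentials $\by,\by'$, there exist weights $\omega_n\in[1,\kappa]$ and numbers $\phi_{nm}=-\phi_{mn}$ on the edges in service satisfying
\begin{equation}\label{eq:div}
\sum_m\phi_{nm}=\omega_n(u_n'-u_n),\qquad n\in\N,
\end{equation}
and $\phi_{nm}>0$ whenever $y_n'>y_n$ and $y_m'\le y_m$. Here $y_0'=y_0$.
\end{assumption}

We verify it for the two applications studied in~\cite{Ripple}.

\emph{Power Systems.} Let $\N$ be the load buses and keep the generator voltages $\bv_G>\zero$ fixed. Let $\bB$ be the susceptance Laplacian of the lines in service, and set $\bb:=-\bB_{LG}\bv_G\ge\zero$. In the decoupled lossless model~\cite{Porco}, the load voltages $\by=\bv$ satisfy
\begin{equation}\label{eq:pf}
\bB_{LL}\bv-\bb=\bq/\bv,\qquad\bq=\bq^0+\bu.
\end{equation}
Let $\bv^0>\zero$ be the post-event solution for $\bu=\zero$. The matrix condition below is that of~\cite[Prop.~1]{Ripple}, imposed at this one point.

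\begin{proposition}\label{pr:power}
Suppose that $\bq^0+\bar\bu\le\zero$ and $\bA_0:=\bB_{LL}+\dg(\bq^0/(\bv^0)^2)\succ0$. For every admissible $\bu$, equation~\eqref{eq:pf} has a unique solution $\bv\ge\bv^0$. These solutions satisfy Assumption~\ref{as:1} with $\kappa=\max_n(\bA_0^{-1}\bb)_n/v^0_n$.
\end{proposition}

\begin{proof}
Since $\bB_{LL}^{-1}\ge\zero$ and $\bq^0\le\bq\le\zero$, the continuous map $\bv\mapsto\bB_{LL}^{-1}(\bb+\bq/\bv)$ sends the box $[\bv^0,\bB_{LL}^{-1}\bb]$ into itself. Hence a solution exists. Let $\bv,\bv'\ge\bv^0$ be solutions for $\bu,\bu'$, and put $\boldsymbol\delta=\bv'-\bv$. Subtraction gives
\begin{equation}\label{eq:secant}
\bA\boldsymbol\delta=(\bu'-\bu)/\bv',\quad\bA:=\bB_{LL}+\dg\big(\bq/(\bv\bv')\big).
\end{equation}
The matrices $\bA_0\le\bA\le\bB_{LL}$ differ only on the diagonal, so all three are positive definite M-matrices. This proves uniqueness, and it gives $\bA_0^{-1}\ge\bA^{-1}\ge\bB_{LL}^{-1}$ entrywise. Thus $\bz:=\bA^{-1}\bb$ satisfies
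\[
\bv'\le\bB_{LL}^{-1}\bb\le\bz\le\bA_0^{-1}\bb\le\kappa\bv^0\le\kappa\bv'.
\]
At a generator $g$, set $z_g=v_g$ and $\delta_g=0$. Multiply row $n$ of~\eqref{eq:secant} by $z_n$ and subtract $\delta_n$ times row $n$ of $\bA\bz-\bb=\zero$. The result is~\eqref{eq:div} with $\omega_n=z_n/v_n'$ and $\phi_{nm}=|B_{nm}|(z_m\delta_n-z_n\delta_m)$. The latter is positive when $\delta_n>0\ge\delta_m$.
\end{proof}

This $\kappa$ is the largest percentage rise of a load voltage per percent rise of all generator voltages, evaluated at $\bv^0$.

\emph{Water Distribution Systems.} With uncontrolled injections $d_n$ and edge flows $\sigma_{nm}=-\sigma_{mn}$, the pressures obey
\begin{equation}\label{eq:wf}
d_n+u_n=\sum_m\sigma_{nm},\qquad y_n-y_m=\rho_{nm}(\sigma_{nm}).
\end{equation}
We set $y_0=0$ and absorb reservoir heads into the laws $\rho_{nm}$. An event is \emph{dissipative} if every $\rho_{nm}$ is continuous and nondecreasing, as in~\cite{Ripple}, and~\eqref{eq:wf} is solvable for every admissible $\bu$. Gas pipes have the same form in squared pressures~\cite{Misra}.

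A strictly larger pressure drop forces a strictly larger flow. Dissipative events therefore satisfy Assumption~\ref{as:1} with $\phi_{nm}=\sigma'_{nm}-\sigma_{nm}$ and $\kappa=1$.

A leak or a pressure-dependent demand is an edge to node $0$. We call $\G$ \emph{leaky} if every agent has such an edge. Since an event may leave edges out of service, this says only that no node is known in advance to be tight.

In both systems, relief can be traced to sets of the following kind. A \emph{pocket} is a nonempty set $K\subseteq\N$ such that $K$ and its complement, which contains $0$, both induce connected subgraphs of $\G$. If $\G$ is leaky, every connected subset of $\N$ is a pocket.

\begin{lemma}\label{le:pocket}
Under Assumption~\ref{as:1}, the set $D=\{n:y_n'>y_n\}$ is covered by pairwise disjoint pockets $K$, each of which satisfies $u(K)\le\kappa u'(K)$ and contains a node $m$ with $u_m<u_m'$.
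\end{lemma}

\begin{proof}
Let $Q$ be the component of $0$ in $\G-D$. The components $K$ of $\G-Q$ cover $D$. Each is adjacent to $Q$, so each is a pocket. An edge leaving $K$ has its outer end in $Q$ and hence its inner end in $D$. At least one such edge is in service. Summing~\eqref{eq:div} over $K$ gives $\sum_{m\in K}\omega_m(u'_m-u_m)>0$, which implies both claims.
\end{proof}

Taking $\bu'\le\bu$ shows that $\mathrm{F}$ is monotone. The same argument with $\bu'=\bu$ shows that the pressures in~\eqref{eq:wf} are unique.

\section{Problem Formulation}

An operator who knew the event would spend
\begin{equation}\tag{P1}
\OPT:=\inf\{\one^\top\bu:\ \zero\le\bu\le\bar\bu,\ \mathrm{F}_n(\bu)\ge\underline y_n\ \forall n\in\Y\}.
\end{equation}
We consider only events for which (P1) is feasible.

A \emph{model-free controller} knows $\G$, $\bar\bu$, $\Y$, and the floors, but nothing else about the event. Starting from $\bu^0=\zero$, it applies admissible inputs $\bu^1,\bu^2,\dots$ until all floors are met. It may be centralized, it may lower inputs, and it may read the steady-state potential of every node at every step. It does not measure edge flows. A sensor below its floor is an \emph{alarm}, and a controller is \emph{alarm-driven} if it observes only the set of alarms. The \emph{effort} is
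\begin{equation}\label{eq:J}
J:=\sum_{n\in\N}\max_tu_n^t,
\end{equation}
with $J=\infty$ if the floors are never met.

The \emph{price of model-free control} $R^*=R^*(\G,\bar\bu,\Y)$ is the infimum of all $R$ with the following property: for every $\epsilon>0$, some deterministic model-free controller achieves $J\le R\cdot\OPT+\epsilon$ on all dissipative events.

We will express $R^*$ through the covering programs
\begin{align}
V_n(r):=\min_{\zero\le\bx\le\bar\bu}\ &\one^\top\bx\tag{P2}\\
\mathrm{s.to}\ \ &x(K)\ge\min\{r,\bar u(K)\}\ \ \forall\text{ pockets }K\ni n.\notag
\end{align}
They involve no physical parameters. Define
\begin{equation}\label{eq:Gamma}
\Gamma:=\sup_{n\in\Y,\ r>0}V_n(r)/r.
\end{equation}
The choice $x_m=\min\{r,\bar u_m\}$ shows that $\Gamma\le N$.

A second constant has a closed form. For node weights $\bc\ge\zero$, let $d_{\bc}(n,m)$ be the least weight of a path from $n$ to $m$ in $\G-0$, counting all nodes of the path except $m$. It is infinite if there is no such path. Set
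\begin{equation}\label{eq:W}
W_n(r):=\sum_{m\in\N}\min\big\{\bar u_m,(r-d_{\bar\bu}(n,m))_+\big\}
\end{equation}
and $\gamma:=\sup_{n\in\Y,\,r>0}W_n(r)/r$. Thus $W_n(r)$ is the reserve inside a ball of radius $r$, when distance is itself measured in reserve.

\begin{remark}
If $\bu$ is curtailed demand, $J$ is the demand that is interrupted at some time. Our schemes never lower an input, so for them $J$ is the final value of $\one^\top\bu$. Charging for peaks prevents a competing controller from trying out every dispatch at no cost.
\end{remark}

\section{Near-Optimal Ripple-Type Control}

Our main scheme, the \emph{flooding ripple}, has three attributes:
\begin{enumerate}
\item[\emph{A1)}] An agent knows only its own reserve, its neighbors in $\G-0$, and whether its own floor is violated.
\item[\emph{A2)}] An agent transmits only after committing all its reserve.
\item[\emph{A3)}] Its parameters need no tuning to the physical laws.
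\end{enumerate}
Agents share a clock and two numbers $\epsilon,\beta>0$. Put $\tau_0=0$ and $\tau_t=\epsilon(1+\beta)^{t-1}$. Round $t\ge1$ consists of four steps.

\emph{Step 1:} Sensors check their floors. Let $S_t$ be the set of alarms under $\bu^{t-1}$.

\emph{Step 2:} In a fixed order, each $n\in S_t$ launches a ripple by handing itself a request of size $s=\tau_t-\tau_{t-1}$. Step 3 is completed for one ripple before the next starts.

\emph{Step 3:} Let $c_m$ be the uncommitted reserve of agent $m$ at the start of the ripple. Let $w_m$ be the largest request that it has received from this ripple. It commits $x_m=\min\{w_m,c_m\}$. If $w_m>c_m$, it sends the request $w_m-c_m$ to every neighbor in $\G-0$. It updates both quantities if a larger request arrives.

\emph{Step 4:} Agents add their commitments to $\bu^{t-1}$ and implement the result $\bu^t$.

Step 3 is the Bellman--Ford recursion. It settles within $N$ hops at
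\begin{equation}\label{eq:ripple}
x_m=\min\{c_m,(s-d_{\bc}(n,m))_+\}.
\end{equation}

The first theorem bounds the effort of this scheme, and the second bounds that of every competitor. All remaining proofs are in the Appendix.

\begin{theorem}\label{th:flood}
Let Assumption~\ref{as:1} hold, and let the event raise $k\ge1$ alarms. On every graph, the flooding ripple meets all floors within $2+\log_{1+\beta}\max\{1,\kappa\OPT/\epsilon\}$ rounds, and
\[
J\le\gamma\big[(1+\beta)\kappa(2H_k-1)\OPT+2k\epsilon\big].
\]
If $n$ is the only alarm, then $J\le W_n(\max\{\epsilon,(1+\beta)\kappa\OPT\})$. If $\G$ is leaky, then $W_n=V_n$ and $\gamma=\Gamma$.
\end{theorem}

\begin{theorem}\label{th:lower}
Fix any network, any $n\in\Y$, and any $r>0$. Suppose that a deterministic model-free controller has $J\le E$ on all dissipative events with the single alarm $n$ and $\OPT\le r$. Then $E\ge V_n(r)$. If the controller is randomized and $E$ bounds its expected effort, then $E\ge V_n(r)/2$.

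For alarm-driven controllers, both conclusions hold even if all laws are known to have the form $a\sigma|\sigma|^{\alpha-1}$, with a given $\alpha\ge1$ and unknown coefficients $a>0$.
\end{theorem}

For a single alarm in a leaky dissipative network, the flooding ripple therefore attains the least possible deterministic worst-case effort as $\epsilon,\beta\to0$. It does so for all event sizes $r$ at once.

If some nodes are known to be tight, $\Gamma$ can be much smaller than $\gamma$. The hotline should then be designed from (P2). Let $\bx^{n,r}$ be a minimizer of (P2), and let $\mathcal{J}$ be the set of powers of two in $[1,M]$. The \emph{planned scheme} takes $\beta=1$ and replaces Steps 2--4 by
\begin{equation}\label{eq:plan}
\bu^t=\min\Big\{\bar\bu,\ \bu^{t-1}+\sum_{n\in S_t}\sum_{j\in\mathcal{J}}\frac1j\,\bx^{n,j\tau_t}\Big\}.
\end{equation}
Each alarm calls the agents in its plans directly, without waiting for saturation. The term with index $j$ is its share of a remedy that it may have in common with $j-1$ other alarms.

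\begin{theorem}\label{th:plan}
Under Assumption~\ref{as:1}, on every graph, the planned scheme meets all floors within $2+\log_2\max\{1,2\kappa\OPT/\epsilon\}$ rounds, and
\[
J\le(1+\log_2M)\,\Gamma\,\big[8\kappa H_M\OPT+2M\epsilon\big].
\]
\end{theorem}

A guarantee $J\le R\cdot\OPT+\epsilon$ forces $V_n(r)\le Rr+\epsilon$ by Theorem~\ref{th:lower}. Letting $\epsilon\to0$, and $\beta\to0$ in Theorem~\ref{th:flood}, gives the price.

\begin{corollary}\label{co:price}
Every network satisfies
\[
\Gamma\le R^*\le8(1+\log_2M)H_M\,\Gamma.
\]
Every leaky network satisfies $\Gamma\le R^*\le(2H_M-1)\Gamma$.
\end{corollary}

The next result shows that the gap for leaky networks cannot be reduced by more than a factor of two.

\begin{proposition}\label{pr:harmonic}
For every $M$, there is a leaky network with $M$ sensors, whose reserves are zero or infinite, such that $\Gamma=1$ and $R^*=H_M$. Randomization does not lower this price.
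\end{proposition}

The price is caused by loops. Let $\nu:=|\mathcal{E}|-N$ be the number of independent loops of $\G$, including those through node $0$.

\begin{proposition}\label{pr:loops}
Every network satisfies $\Gamma\le2\nu+1$. If $\G$ is a tree, then for every $\epsilon>0$ a model-free controller that reads the sensor potentials and never lowers an input achieves $J\le\OPT+(N+1)\epsilon$ on all dissipative events.
\end{proposition}

\begin{remark}
The effort bounds of Theorem~\ref{th:flood} survive if hotline links fail together with their physical edges. Indeed, one may apply the theorem to the graph in service, and deleting edges cannot increase $W_n$.
\end{remark}

\begin{remark}
Against controllers with exact analog readings, our lower bounds use laws with flat pieces. They do not exclude better performance when the laws belong to a known parametric family and can be identified by precise probing. Also, (P2) may have exponentially many constraints, and we do not claim that the planned scheme can be designed in polynomial time. The flooding ripple needs no design computation.
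\end{remark}

\section{Worked Test Cases}

The bounds are evaluated here in closed form, in the limit $\epsilon,\beta\to0$.

\paragraph{A Power System Case}
Let the load buses form a chain or a ring, with generators attached anywhere. A ball then grows through at most two nodes at a time, so $\gamma\le2$ for all reserves. Under the conditions of Proposition~\ref{pr:power}, one undervoltage is removed with at most $2\kappa$ times the optimal effort. Ten simultaneous ones take less than $10\kappa$ times the optimal effort, however long the chain. For a sense of scale, one load fed by one generator has $\kappa=v_G/(2v^0-v_G)$, which equals $1.25$ for a sag from $1$ to $0.9$~p.u.

\paragraph{A Water Network Case}
Consider a leaky square grid with unit reserves. For an integer $r$ and a sensor at least $r$ hops from the border, \eqref{eq:W} gives $V_n(r)=2r^2-2r+1$. Suppose that this sensor is the only alarm and that three units would suffice with a model. The flooding ripple spends at most $13$ units, and no deterministic model-free controller can promise less.

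\section{Conclusions}

For steady-state dissipative networks with lower limits, the cost of acting without a model is determined by the topology and the reserves up to a factor $O(\log^2M)$. When leaks are possible everywhere, one-bit sensors and messages between saturated agents and their physical neighbors come within a factor $2H_M-1$ of the best deterministic centralized model-free controller. It remains open whether the second logarithm is needed on general graphs. The guarantees do not cover transients, adjustable source potentials, or the full AC power flow equations.

\section*{Appendix}

Two lemmas describe what ripples deliver and what they cost. Neither involves the physics.

\begin{lemma}\label{le:absorb}
Let $K\subseteq\N$ be connected and contain $n$. After a ripple of size $s$ from $n$, either $K$ is saturated or the ripple has committed $x(K)\ge s$.
\end{lemma}

\begin{proof}
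If $K$ is not saturated afterwards, there is a path $P$ in $K$ from $n$ to an unsaturated node $m$ whose other nodes $p$ are all saturated. These have $x_p=c_p$, so $d_{\bc}(n,m)\le x(P\setminus\{m\})$. Since $x_m<c_m$, \eqref{eq:ripple} gives $x_m\ge s-d_{\bc}(n,m)$. Hence $x(P)\ge s$.
\end{proof}

\begin{lemma}\label{le:cost}
Start from $\bu=\zero$ and apply finitely many ripples. Let $T_n$ be the total size of those launched by $n\in\Y$. Then
\[
\one^\top\bu\le\gamma\Big(2\sum_nT_n-\max_nT_n\Big).
\]
If all ripples are launched by $n$, then $\one^\top\bu\le W_n(T_n)$.
\end{lemma}

\begin{proof}
Let $Z$ be the set of nodes that are saturated at the end. An origin $n\notin Z$ absorbs its own ripples entirely, and their cost is $T_n\le W_n(T_n)$. Treat the ripples of each such origin as one group. Group the other ripples by the component of $Z$ in $\G-0$ that contains their origin.

Suppose that a ripple of size $s$ from $n$ has $x_p>0$. By~\eqref{eq:ripple},
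\begin{equation}\label{eq:reach}
d_{\bc}(n,p)+x_p\le s.
\end{equation}
Every earlier node $p'$ on a shortest path from $n$ to $p$ has $d_{\bc}(n,p')+c_{p'}<s$, so it belongs to $Z$. Consequently, a component $C$ of $Z$ receives commitments only from its own group. For a ripple of that group, all these earlier nodes lie in $C$.

Fix a component $C$ with a nonempty group. Let $T$ be the total size of the group, let $X_p$ be its total commitment at $p$, and let $a\in C$ maximize $T_a$. Note that $X_p=\bar u_p$ on $C$. We claim that
\begin{equation}\label{eq:claim}
d_{\bar\bu}(a,m)+X_m\le2T-T_a\quad\text{whenever }X_m>0.
\end{equation}

The set $C\cup\{m\}$ is connected. At any time, give each of its nodes $p$ a weight equal to the part of $X_p$ not yet committed. On $C$ this is the uncommitted reserve. Let $\ell$ be the least weight of a path from $a$ to $m$ in $C\cup\{m\}$, counting both ends. Initially $\ell\ge d_{\bar\bu}(a,m)+X_m$, and finally $\ell=0$. Only ripples of the group change $\ell$.

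Consider one of them, with origin $n$ and size $s$. Let $P$ be an optimal path after it, of weight $\ell'$. If the ripple commits nothing on $P$, then $\ell\le\ell'$. Otherwise, let $p$ and $q$ be the first and last nodes of $P$ where it commits a positive amount. Follow $P$ from $a$ to $p$, take the shortest paths above from $p$ back to $n$ and from $n$ to $q$, and follow $P$ from $q$ to $m$. This walk stays in $C\cup\{m\}$. By~\eqref{eq:reach}, the weight of its node set before the ripple is at most
\[
\ell'+\big(x_p+d_{\bc}(n,p)\big)+\big(x_q+d_{\bc}(n,q)\big)\le\ell'+2s.
\]
Thus $\ell\le\ell'+2s$. If $n=a$, the part of the walk from $n$ onward gives $\ell\le\ell'+s$. Summing over the group proves~\eqref{eq:claim}.

Since also $X_m\le\bar u_m$, the group costs at most $W_a(2T-T_a)\le\gamma(2T-T_a)$. Summing over groups proves the first statement. With a single origin, $2T-T_a=T_a$, which proves the second.
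\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:flood}]
Inputs never decrease and $\mathrm{F}$ is monotone, so $S_1\supseteq S_2\supseteq\cdots$. Let $\bu'$ be feasible for (P1), and apply Lemma~\ref{le:pocket} to $\bu^t$ and $\bu'$. Then $S_{t+1}$ is covered by disjoint pockets $K$ that are unsaturated under $\bu^t$ and satisfy $u^t(K)\le\kappa u'(K)$.

Every alarm in $S_{t+1}$ has launched ripples of total size $\tau_t$. By Lemma~\ref{le:absorb}, $u^t(K)\ge|K\cap S_{t+1}|\,\tau_t$. Summing over the pockets and taking the infimum over $\bu'$ yields
\begin{equation}\label{eq:count}
|S_{t+1}|\,\tau_t\le\kappa\OPT.
\end{equation}
Round $t+1$ thus launches a ripple only if $\tau_t\le\kappa\OPT$, which gives the bound on rounds.

Let $t_1\ge\dots\ge t_k$ be the last rounds in which the $k$ alarms launch ripples. Then $|S_{t_i}|\ge i$. If $t_i\ge2$, apply~\eqref{eq:count} with $t=t_i-1$. In all cases,
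\begin{equation}\label{eq:ith}
\tau_{t_i}\le\max\{\epsilon,(1+\beta)\kappa\OPT/i\}.
\end{equation}
Lemma~\ref{le:cost} gives $J\le\gamma(\tau_{t_1}+2\sum_{i\ge2}\tau_{t_i})$, and $J\le W_n(\tau_{t_1})$ if $k=1$. Substituting~\eqref{eq:ith} proves both effort bounds.

Finally, one ripple of size $r$ from $n$, applied at $\bu=\zero$, is feasible for (P2) by Lemma~\ref{le:absorb}. Hence $V_n\le W_n$. Let $\G$ be leaky, let $\bx$ be feasible for (P2), and suppose that $d:=d_{\bar\bu}(n,m)<r$. The nodes of a shortest path $P$ from $n$ to $m$ form a pocket, so
\[
d+x_m\ge x(P)\ge\min\{r,d+\bar u_m\}.
\]
Thus $x_m\ge\min\{r-d,\bar u_m\}$, and $V_n\ge W_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We may assume $0<E<\infty$. Put $r_K=\min\{r,\bar u(K)\}$, and consider the pockets $K\ni n$ with $r_K>0$. If there are none, $V_n(r)=0$. Fix $\theta\in(0,1)$. We build one event for each such $K$. In all of them, every edge is in service, uncontrolled injections vanish, the floor at $n$ is $1$, and all other floors are $0$.

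\emph{The events.} Let $p$ be the number of edges leaving $K$. Give each of them, in the outward direction, the law
\[
\rho(\sigma)=\frac{(p\sigma-\theta r_K)_+}{(1-\theta)r_K},
\]
and give all other edges the law $\rho\equiv0$. Both $K$ and its complement are connected, so the injections can be routed with flow $u(K)/p$ on each edge leaving $K$. The potentials are therefore $\rho(u(K)/p)$ on $K$ and zero elsewhere. Hence $\OPT=r_K\le r$, and all potentials vanish while $u(K)\le\theta r_K$.

For alarm-driven controllers, use the laws $a\sigma|\sigma|^{\alpha-1}$ instead; these are solvable by the energy minimization in~\cite{Misra}. Put $\theta'=(1+\theta)/2$. Take $a=(p/(\theta'r_K))^\alpha$ on the edges leaving $K$ and $a=\eta$ on the others. Flows run downhill, so they are acyclic and at most $\one^\top\bu$ in magnitude. Among the edges leaving $K$, one carries at least $u(K)/p$ and one carries at most that amount. Joining their ends to $n$ inside $K$ and to $0$ outside $K$ gives
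\[
\big|y_n-\big(u(K)/(\theta'r_K)\big)^\alpha\big|\le\eta N(\one^\top\bu)^\alpha.
\]
For small $\eta$, we get $\OPT\le r_K$. Moreover, the alarm set is $\{n\}$ whenever $u(K)\le\theta r_K$ and $\one^\top\bu\le2E$.

\emph{The blank run.} Feed the controller zero potentials forever, or the alarm set $\{n\}$ in the alarm-driven case. Let $\hat\bu^t$ be the running maximum of its inputs $\bu^t$. Let $t_K$ be the first time at which $u^t(K)>\theta r_K$ or $\one^\top\bu^t>2E$. In the event built for $K$, the inputs agree with those of the blank run up to and including $t_K$. So $t_K$ is finite, almost surely in the randomized case, and $e_K:=\one^\top\hat\bu^{t_K}$ is at most the effort in that event.

\emph{Case 1) Deterministic controllers.} Every $e_K$ is at most $E$, so $u^{t_K}(K)>\theta r_K$. The running maximum $\bx$ at the latest of the times $t_K$ is admissible, costs at most $E$, and has $x(K)\ge\theta r_K$ for all $K$. As $\theta\to1$, a limit point of these vectors is feasible for (P2). Thus $V_n(r)\le E$.

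\emph{Case 2) Randomized controllers.} Draw $e$ uniformly from $[0,2E]$, independently of the controller. Let $\bz$ be the last $\hat\bu^t$ with $t\le\max_Kt_K$ and $\one^\top\hat\bu^t\le e$. Then $\one^\top\mathbb{E}[\bz]\le E$, and
\[
\Pr(e\ge e_K)\ge1-\mathbb{E}[e_K]/(2E)\ge1/2.
\]
If $e\ge e_K$, then $z(K)\ge\theta r_K$. The vector $\bx:=\min\{\bar\bu,2\mathbb{E}[\bz]\}$ dominates $\mathbb{E}[\bz\mid e\ge e_K]$, so $x(K)\ge\theta r_K$ for every $K$. Its cost is at most $2E$. Letting $\theta\to1$ gives $V_n(r)\le2E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:plan}]
Cover $S_{t+1}\subseteq S_t$ by disjoint unsaturated pockets, as in the proof of Theorem~\ref{th:flood}. Suppose that one of them, $K$, contains $i\ge1$ nodes of $S_{t+1}$. Choose $j\in\mathcal{J}$ with $i/2<j\le i$. Let $\bx$ be the average of the plans $\bx^{n,j\tau_t}$ over $j$ of these nodes.

Being an average of admissible vectors, $\bx$ is at most $\bar\bu$. It is also at most the double sum in~\eqref{eq:plan}. Hence $\bu^t\ge\bx$ and $u^t(K)\ge\min\{j\tau_t,\bar u(K)\}$. As $K$ is unsaturated, $u^t(K)\ge j\tau_t>i\tau_t/2$. Summing over pockets gives
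\[
|S_{t+1}|\,\tau_t\le2\kappa\OPT.
\]
This bounds the number of rounds. As in~\eqref{eq:ith}, it also gives $\tau_{t_i}\le\max\{\epsilon,4\kappa\OPT/i\}$.

In round $t$, an alarm requests a total of $\sum_{j\in\mathcal{J}}V_n(j\tau_t)/j\le|\mathcal{J}|\Gamma\tau_t$. Since $\sum_{t\le t_i}\tau_t\le2\tau_{t_i}$, we obtain $J\le2|\mathcal{J}|\Gamma\sum_i\tau_{t_i}$. The claim follows from $|\mathcal{J}|\le1+\log_2M$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:harmonic}]
Take $M$ pairwise adjacent helpers with infinite reserve. Attach to each helper its own sensor with zero reserve, and join all $2M$ nodes to $0$. Then $W_n(r)=r$, so $\Gamma=1$. Each ripple is absorbed by one helper. Hence the flooding ripple has $J=\sum_i\tau_{t_i}$, and~\eqref{eq:ith} gives $R^*\le H_M$.

For the lower bound, number the helper--sensor pairs $(h_j,s_j)$ in a uniformly random order, and put $h_0=0$. Uncontrolled injections vanish and all floors equal $1/2$. For $\eta>0$, the edges in service and their laws are
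\begin{align*}
h_j\to h_{j-1}:&\quad\rho(\sigma)=\min\{1,(\sigma-1)_+/\eta\},\\
h_j\to s_j:&\quad\rho(\sigma)=\sigma/\eta,\\
s_j\to0:&\quad\rho(\sigma)=(\sigma/\eta-j+1)_+.
\end{align*}
These imply $0\le y_{h_j}\le j$ and $y_{s_j}=(y_{h_j}-j+1)_+/2$. The flow through $s_j$ is $\eta(y_{h_j}-y_{s_j})\in[0,\eta M]$. Helper potentials in $[0,M]^M$ thus determine the sensor flows, then the flows along the helper path, and then new helper potentials in $[0,M]^M$. This map is continuous, so~\eqref{eq:wf} is solvable by Brouwer's theorem.

Injecting $1+\eta+\eta M^2$ at $h_M$ gives $y_{h_j}=j$ for all $j$. Hence $\OPT\le1+\eta+\eta M^2$.

Let $K_j=\{h_j,\dots,h_M\}$, and suppose that $u(K_j)\le1$. For every $i\ge j$, the flow from $h_i$ to $h_{i-1}$ is then at most $1$. So $y_{h_i}=y_{h_{j-1}}\le j-1$ and $y_{s_i}=0$. These floors are violated, and the same potentials solve~\eqref{eq:wf} for every ordering of the pairs $j,\dots,M$.

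A controller with finite effort must therefore apply an input with $u(K_j)>1$. Condition on its random choices and on the first $j-1$ pairs. The first such input is then determined, while $h_j$ is still uniform in $K_j$. Hence $\mathbb{E}[\max_tu^t_{h_j}]\ge1/(M-j+1)$. Summing over $j$ gives $\mathbb{E}[J]\ge H_M$, so some ordering has expected effort at least $H_M$. Now let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:loops}]
\emph{The bound on $\Gamma$.} Fix $n$. We show that, whichever nodes are saturated, some set $A$ of at most $2\nu+1$ unsaturated nodes meets every unsaturated pocket containing $n$. This suffices. Starting from $\bx=\zero$, raise $\bx$ at unit rate on $A$ for a time $r$, and choose $A$ anew whenever a node saturates. The result is feasible for (P2) and costs at most $(2\nu+1)r$.

Repeatedly delete nodes of degree one other than $0$, and call what remains the core. The deleted nodes form trees hanging from core nodes. A core node together with its hanging trees is a \emph{bundle}. A pocket is either a deleted node with all its descendants, or the union of the bundles of a connected set of core nodes other than $0$.

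Pockets of the first kind that contain $n$ are nested and lie in the bundle of $n$. Those of the second kind contain that bundle. So one node suffices if $n$ hangs from $0$ or if its bundle is unsaturated.

Otherwise, consider the core nodes other than $0$ whose bundles are saturated. Let $C$ be their component that carries the bundle of $n$. Let $B$ be the set of core neighbors of $C$ outside $C\cup\{0\}$. Their bundles are unsaturated, and every unsaturated pocket containing $n$ contains one of them. Form $A$ by picking one unsaturated node from each.

To count $B$, take a spanning tree of $C$, attach each node of $B$ to it by one edge, and extend the result to a spanning tree of the core. This tree has at least $|B|$ leaves. Each leaf other than $0$ has degree at least two in the core, so it is an end of one of the $\nu$ edges outside the tree. Hence $|B|\le2\nu+1$.

\emph{Trees.} Root $\G$ at $0$, and let $D_n$ consist of $n$ and its descendants. Put $u_0=0$, and $\underline y_m=-\infty$ for $m\notin\Y$. While a floor is violated, send a token down from $0$. Among the children $c$ with $D_c$ unsaturated, it moves to one with the largest value of $\max_{m\in D_c}(\underline y_m-y_m)$. When there is no such child, the current agent raises its input by $\epsilon$, or by its remaining reserve if that is smaller.

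For $n\ne0$ with parent $p$, we have $y_n-y_p=\rho_n(u(D_n))$ for a nondecreasing function $\rho_n$. Define $g_n(\bu):=y_p+\max_{m\in D_n}(\underline y_m-y_m)$. With $c$ ranging over the children of $n$,
\begin{equation}\label{eq:g}
g_n(\bu)=\max\{\underline y_n,\max_cg_c(\bu)\}-\rho_n(u(D_n)).
\end{equation}
Thus $g_n$ depends only on the inputs in $D_n$ and is nonincreasing in them. The token picks the largest $g_c$ among the eligible children.

Let $\bu$ be any state reached and let $\bu'$ be admissible. We prove by induction from the leaves that either of the conditions
\[
\text{(a) }\max_cg_c(\bu')<\max_cg_c(\bu),\qquad\text{(b) }g_n(\bu')<g_n(\bu)
\]
implies
\begin{equation}\label{eq:tree}
u(D_n)\le u'(D_n)+\epsilon(|D_n|-1).
\end{equation}
Under (b), either $u(D_n)\le u'(D_n)$ or, by~\eqref{eq:g}, (a) holds.

Under (a), let $c^*$ maximize $g_c(\bu)$. The set $D_{c^*}$ is unsaturated, because $g_{c^*}(\bu')<g_{c^*}(\bu)$. So $c^*$ has always been eligible, and $u_n=0$. Let $c$ be a child that has received the token, and let $\bu^-$ be the state just before its last visit. Then
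\[
g_c(\bu^-)\ge g_{c^*}(\bu^-)\ge g_{c^*}(\bu)>g_c(\bu').
\]
The induction hypothesis gives $u(D_c)\le u^-(D_c)+\epsilon\le u'(D_c)+\epsilon|D_c|$. The other children have $u(D_c)=0$. Summing proves~\eqref{eq:tree}.

If $\bu$ violates a floor and $\bu'$ is feasible for (P1), then (a) holds at the root. The token can therefore move, and $\one^\top\bu\le\OPT+N\epsilon$. Each step adds $\epsilon$ or saturates an agent, so the process ends. Its last step adds at most $\epsilon$.
\end{proof}

\end{document}
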